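\documentclass[10pt]{article}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\sun}{\mathrm{SUN}}
\newcommand{\psun}{\mathrm{pSUN}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Prob}{\mathrm{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{\bf A Short Proof of the Conjugacy of the Perturbed Unified Skew-Normal Family in Bayesian Binary Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Onorati and Liseo that Perturbed Unified Skew-Normal ($\psun$) priors are conjugate to every binary regression whose link is a Gaussian scale mixture. We prove it directly from the definition of the family. The prior is obtained by conditioning on $m$ inequalities, the responses can be generated so that observing them imposes $n$ more, and the posterior is obtained by conditioning on all $m+n$. The proof computes no density and needs no preliminary result. It also covers priors that have no density. As a by-product, we obtain conjugacy for the multinomial logit model when the latent correlation matrix is allowed to be singular.
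\end{abstract}

\noindent
{\it Keywords:} Conjugate Prior; Latent Variables; Logistic Regression; Selection Distribution.

\section{Introduction}
\label{sec:intro}

Probit and logit models are the default tools for relating a binary outcome to covariates. For a long time, their posterior distributions were not thought to belong to any recognizable family, even under a Gaussian prior.

This changed when \citet{durante2019} proved that the Unified Skew-Normal ($\sun$) laws of \citet{arellano2006} are conjugate to the probit model. \citet{onorati2022} then enlarged the $\sun$ family to the $\psun$ family. Their main result, Theorem 2 of that paper, establishes conjugacy for every link that is a Gaussian scale mixture, the logistic one included. Both proofs multiply the prior density by the likelihood and recognize the product. For the $\psun$ family, which is defined by conditioning, this requires deriving the density first.

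The ingredients of our argument are classical. Generating binary data by thresholding latent variables is the basis of \citet{albert1993} and, with a scale mixture for the logit, of \citet{holmes2006}. \citet{rubin1984} describes a posterior as the law of those prior draws whose simulated data match the observed data. Laws defined by conditioning on an event are the selection distributions of \citet{arellano2006b}, and \citet[Section 3.1]{anceschi2023} offer the resemblance between selection and Bayesian updating as an intuition for $\sun$ conjugacy.

The closest proof is that of \citet[Proposition 2]{karling2024}. They give coefficients and errors a joint unified skew-elliptical law, and apply closure lemmas for linear maps, marginals and conditionals. Their construction rests on a single elliptical vector, whereas the $\psun$ construction has independent random scales and is not elliptical in general. We show that conditioning gives a complete proof for the $\psun$ family, with no closure lemma.

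This note makes two points.
\begin{enumerate}
\item The theorem of Onorati and Liseo, with all its posterior parameters, follows from one identity between events. No nondegeneracy assumption is needed.
\item The same argument reaches spike-and-slab priors and, with one further construction, the multinomial logit model.
\end{enumerate}

Section \ref{sec:psun} recalls the family, and Section \ref{sec:lsbr} contains the theorem and its entire proof. Section \ref{sec:exa} gives the two extensions and Section \ref{sec:conc} some closing remarks. The multinomial construction is in Section \ref{sec:supp}.

\section{The Perturbed SUN Distribution}
\label{sec:psun}

Inequalities between vectors are componentwise. Fix $\xi\in\mathbb R^p$, $A\in\mathbb R^{m\times p}$, $b\in\mathbb R^m$ and an $m\times m$ correlation matrix $\Theta$. Let $\Omega=\omega\bar\Omega\omega$ be a $p\times p$ covariance matrix, where $\omega=\diag^{1/2}(\Omega)$ has positive diagonal and $\bar\Omega$ is a correlation matrix. Let $Q_W$ and $Q_V$ be distributions on $[0,\infty)^p$ and $[0,\infty)^m$.

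\begin{definition}[\citealp{onorati2022}]
\label{def:psun}
Take $Z_0\sim N_p(0,\bar\Omega)$, $T_0\sim N_m(0,\Theta)$, $W\sim Q_W$ and $V\sim Q_V$, mutually independent, and put
\[
Z=\diag^{1/2}(W)\,Z_0,\qquad T=\diag^{1/2}(V)\,T_0,\qquad E=\{T\le AZ+b\}.
\]
If $\Prob(E)>0$, the law of $\xi+\omega Z$ given $E$ is called $\psun_{p,m}(Q_V,\Theta,A,b,Q_W,\xi,\Omega)$.
\end{definition}

For $m=0$, $E$ is the sure event. When $\Omega$ and $\Theta$ are positive definite and $W$ and $V$ are strictly positive, $\Prob(E)>0$ holds automatically and the law has a density. We do not impose these restrictions.

\section{Bayesian Linear Symmetric Binary Regression}
\label{sec:lsbr}

Let $X$ be an $n\times p$ matrix with rows $X_i'$. Given $\beta$, the binary responses $Y_1,\dots,Y_n$ are independent with $\Prob(Y_i=1\mid\beta)=\Lambda(X_i'\beta)$, where
\begin{equation}
\label{eq:link}
\Lambda(x)=\int_0^\infty\Phi\big(x/\sqrt v\big)\,dQ_{V^*}(v)
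\end{equation}
for a distribution $Q_{V^*}$ on $(0,\infty)$. Fix the observed $y\in\{0,1\}^n$ and put $B_y=2\,\diag(y)-I_n$. Since $1-\Lambda(x)=\Lambda(-x)$, the success probabilities can equally be specified by
\begin{equation}
\label{eq:model}
\Prob(Y_i=y_i\mid\beta)=\Lambda\big((B_yX\beta)_i\big),\qquad i=1,\dots,n.
\end{equation}

\begin{theorem}[\citealp{onorati2022}, Theorem 2]
\label{thm:main}
In this model, the prior
\[
\beta\sim\psun_{p,m}(Q_V,\Theta,A,b,Q_W,\xi,\Omega)
\]
leads to the posterior
\[
\beta\mid Y=y\ \sim\ \psun_{p,m+n}\big(Q_V\otimes Q_{V^*}^{\otimes n},\,\Theta^*,\,A_y,\,b_y,\,Q_W,\,\xi,\,\Omega\big),
\]
where\footnote{The original statement prints $A_y$ as a block-diagonal matrix with $2p$ columns. This is a misprint: the original proof has the stacked matrix shown here.}
\[
\Theta^*=\begin{bmatrix}\Theta&0\\0&I_n\end{bmatrix},\qquad
A_y=\begin{bmatrix}A\\B_yX\omega\end{bmatrix},\qquad
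b_y=\begin{bmatrix}b\\B_yX\xi\end{bmatrix}.
\]
\end{theorem}

\noindent\textbf{Proof:}
Take the variables of Definition \ref{def:psun} and put $\beta=\xi+\omega Z$. Independently of them and of each other, draw $V^*\sim Q_{V^*}^{\otimes n}$ and $G\sim N_n(0,I_n)$. By \eqref{eq:link}, the components of $S=\diag^{1/2}(V^*)\,G$ are i.i.d.\ with CDF $\Lambda$. Set
\[
Y_i=y_i\ \text{ if }\ S_i\le(B_yX\beta)_i,\qquad Y_i=1-y_i\ \text{ otherwise}.
\]
Given $E$, the vector $\beta$ has the prior law, while $S$ keeps its law and remains independent of $\beta$. So, by \eqref{eq:model}, the pair $(\beta,Y)$ given $E$ follows the Bayesian model. The posterior is therefore the law of $\xi+\omega Z$ given
\begin{equation}
\label{eq:key}
E\cap\{Y=y\}=\big\{T\le AZ+b,\ \ S\le B_yX(\xi+\omega Z)\big\}
=\left\{\begin{bmatrix}T\\S\end{bmatrix}\le A_yZ+b_y\right\},
\end{equation}
an event of positive probability because $\Lambda>0$. This is Definition \ref{def:psun} with $(V,V^*)$ in place of $V$ and $(T_0,G)\sim N_{m+n}(0,\Theta^*)$ in place of $T_0$. \qed

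\medskip
The original proof is not long, so we state exactly what has been removed. That proof first obtains the $\psun$ density (Theorem 1A of \citealp{onorati2022}), using integral formulas for the laws of $Z$ and $T$, Bayes' formula and a change of variables. It then applies Bayes' formula again, merges $n+1$ mixture integrals into one $(m+n)$-dimensional CDF, and uses Theorem 1A a second time to identify the result. None of these steps occurs above. What remains is the symmetry of $\Lambda$ and the stacking of two systems of inequalities, and both are already visible in the statement. Because the responses are generated with the observed $y$ in view, \eqref{eq:key} is an exact identity, with no change of sign in the errors and no null set to discard.

The marginal likelihood comes with no further work. It is $\Prob(Y=y\mid E)$, that is, the probability of the event \eqref{eq:key} divided by $\Prob(E)$.

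\section{Examples}
\label{sec:exa}

The probit model has $Q_{V^*}$ concentrated at $1$. For the logit model, \citet{andrews1974} and \citet{stefanski1991} showed that $\Lambda(x)=1/(1+e^{-x})$ satisfies \eqref{eq:link} when $Q_{V^*}$ is the law of $4\kappa^2$, where $\kappa$ has the Kolmogorov distribution. We turn to two less familiar cases.

\subsection{Variable Selection}

Take $m=0$ and $\xi=0$, and let $W\in\{0,1\}^p$ be a random vector of inclusion indicators. Definition \ref{def:psun} then gives a spike-and-slab prior, which has no Lebesgue density. A proof by densities would need a new dominating measure, whereas the proof above is unchanged. Thus the posterior averaged over all $2^p$ submodels is a single $\psun_{p,n}$ law. The posterior inclusion probability of covariate $j$ is $\Prob(W_j=1\mid S\le B_yX\omega Z)$.

\subsection{The Multinomial Logit Model}

Suppose that, given $\beta$, the responses are independent and take $K\ge2$ values, with
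\begin{equation}
\label{eq:mnl}
\Prob(Y_i=k\mid\beta)=\frac{\exp(X_{ik}'\beta)}{\sum_{j=1}^K\exp(X_{ij}'\beta)},\qquad k=1,\dots,K,
\end{equation}
for known $X_{ij}\in\mathbb R^p$. Equivalently, $Y_i$ is the index $j$ maximizing $X_{ij}'\beta+g_{ij}$, where the $g_{ij}$ are i.i.d.\ with the Gumbel density $f(x)=\exp(-x-e^{-x})$ \citep{mcfadden1974}.

\citet{fasano2022} treat the analogous model with Gaussian errors. For \eqref{eq:mnl}, \citet[Section 6]{onorati2022} point out that the scale mixture representation is no longer available. However, our proof lets the errors bring selection inequalities of their own, since these can be stacked with the others. This is enough to produce Gumbel errors.

\begin{theorem}
\label{thm:mnl}
In model \eqref{eq:mnl}, a $\psun_{p,m}$ prior leads to a $\psun_{p,\,m+n(3K-1)}$ posterior with the same $Q_W$, $\xi$ and $\Omega$, and with a singular latent correlation matrix.
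\end{theorem}

\noindent\textbf{Proof:} Deferred to Section \ref{sec:supp}.

\section{Conclusion}
\label{sec:conc}

A $\psun$ prior and a binary observation carry the same kind of information: each says that a Gaussian scale mixture lies below an affine function of $\beta$. Conjugacy follows by listing the inequalities together. The multinomial extension is a structural result only. We do not claim that it yields an efficient sampler, or that it holds with a positive definite latent correlation matrix.

\section{Supplementary Materials}
\label{sec:supp}

This section proves Theorem \ref{thm:mnl} and plays no role in Theorem \ref{thm:main}. By sequential updating we may take $n=1$ and drop the index $i$.

\medskip
\noindent\textbf{A. Gumbel errors by selection.}
We construct positive random variables $\sigma,r_j,s_j$, jointly independent of $G\sim N_K(0,I_K)$, such that $\sigma G$ has i.i.d.\ Gumbel components given
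\[
H=\{-r_j\le\sigma G_j\le s_j,\ \ j=1,\dots,K\}.
\]
The use of uniform variables to turn a factor of a density into a random interval is the slicing device of \citet{damien1999}, among others.

Let $\lambda(x)=e^{-x}/(1+e^{-x})^2$ be the logistic density, let $Q_{V^*}$ be its mixing law, and put
\[
h(x)=\frac e4\,\frac{f(x)}{\lambda(x)}=\frac e4\,(1+e^{-x})^2\exp(-e^{-x}).
\]
The derivative of $(1+t)^2e^{-t}$ is $(1-t^2)e^{-t}$. Hence $h$ increases up to $h(0)=1$ and then decreases. For $v\in(0,\infty)^K$ define
\[
\sigma(v)=\Big(\sum_jv_j\Big)^{1/2},\qquad
c(v)=\frac{\sigma(v)^K}{\prod_j\sqrt{v_j}},\qquad
h_j(x;v)=h(x)\exp\left\{\frac{x^2}{2\sigma(v)^2}-\frac{x^2}{2v_j}\right\}.
\]
Since $\sigma(v)^2>v_j$, the continuous function $h_j(\cdot\,;v)$ also increases to $1$ at the origin and then decreases, and it vanishes at $\pm\infty$. Let $\phi_\Sigma$ denote the $N(0,\Sigma)$ density. Writing $f=(4/e)\lambda h$ and expanding each $\lambda$ as a mixture gives
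\begin{equation}
\label{eq:gumbel}
\prod_jf(x_j)=\Big(\frac4e\Big)^K\int\phi_{\sigma(v)^2I_K}(x)\,\prod_jh_j(x_j;v)\;c(v)\,dQ_{V^*}^{\otimes K}(v).
\end{equation}

The measure $c\,dQ_{V^*}^{\otimes K}$ is finite. Indeed, $c(v)\le(\sum_j\sqrt{v_j})^K/\prod_j\sqrt{v_j}$, which is a finite sum of monomials with exponents in $\{-\frac12,0,\frac12,\dots\}$. The moment of $Q_{V^*}$ of order $-\frac12$ equals $\sqrt{2\pi}\,\lambda(0)$, and its positive moments are finite because the logistic law has all moments.

Draw $v$ from this measure, normalized. Draw $U_1,\dots,U_K$ uniformly on $(0,1)$ and $G\sim N_K(0,I_K)$, with all draws independent. Put $\sigma=\sigma(v)$, and define $r_j,s_j\in(0,\infty)$ by
\[
[-r_j,s_j]=\{x:h_j(x;v)\ge U_j\}.
\]
Then $\Prob(H\mid v,G)=\prod_jh_j(\sigma G_j;v)>0$. So the density of $\sigma G$ given $H$ is proportional to \eqref{eq:gumbel}, as required.

\medskip
\noindent\textbf{B. Stacking the inequalities.}
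Take the variables of part A independent of those of Definition \ref{def:psun}, and put $\beta=\xi+\omega Z$. Let $Y$ maximize $X_j'\beta+\sigma G_j$, choosing the observed category $y$ whenever it is among the maximizers. Given $E\cap H$, the vector $\beta$ has the prior law and $\sigma G$ is an independent vector of i.i.d.\ Gumbel errors. Ties then have probability zero, so $(\beta,Y)$ follows the Bayesian model.

The posterior is therefore the law of $\beta$ given $E\cap H\cap\{Y=y\}$. The event $H\cap\{Y=y\}$ consists of the $3K-1$ inequalities
\begin{gather*}
\frac{\sigma}{s_j}\,G_j\le1,\qquad \frac{\sigma}{r_j}\,(-G_j)\le1\qquad(j=1,\dots,K),\\
\sqrt2\,\sigma\,\frac{G_j-G_y}{\sqrt2}\le(X_y-X_j)'(\xi+\omega Z)\qquad(j\ne y).
\end{gather*}
Each right side is a fixed affine function of $Z$. Each left side is a positive function of $(v,U)$ times a fixed linear function of $G$ with unit variance. The left sides thus form a vector $\diag^{1/2}(\widetilde V)\,\widetilde G$, where $\widetilde G$ is centered Gaussian, is independent of $\widetilde V$, and has a fixed correlation matrix of rank $K$. Appending these inequalities to $T\le AZ+b$, as in \eqref{eq:key}, gives Definition \ref{def:psun} with latent dimension $m+3K-1$. \qed

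\end{document}
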